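\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{times}

\renewcommand{\phi}{\varphi}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\lb}{{\boxminus}}
\newcommand{\ub}{{\boxplus}}
\newcommand{\bb}{\blacksquare}
\newcommand{\bu}{{\bullet}}
\newcommand{\ci}{{\circ}}
\newcommand{\co}{{-}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Lang}{\mathcal{L}(\nabla,\bullet)}
\newcommand{\E}{\mathbf{E}^{\nabla\bullet}}
\newcommand{\Log}{\mathrm{Log}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\title{Fitchean Ignorance and First-order Ignorance:\\
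Finite Axiomatizability over Neighborhood Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan~\cite{Fan23} axiomatizes the bimodal logic of Fitchean ignorance and first-order ignorance over six classes of neighborhood frames, each defined by some of ten standard properties. We consider all $1024$ sets of these properties and settle $1018$ of them. For $965$ sets we give a sound and strongly complete system with finitely many axiom schemas. For $53$ sets we prove that no finite set of schemas suffices over the same rules. The latter include the frames closed under intersections, and the monotone frames with positive or negative introspection. Six sets remain open. We also determine, for all $1024$ sets, whether the bimodal language is as expressive as the standard modal language. This refutes a conjecture of Fan.
\end{abstract}

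\section{Introduction}

There is more than one way to be ignorant. In the classification of Fine~\cite{Fine}, an agent has \emph{Fitchean ignorance} of $\phi$, written $\bu\phi$, when $\phi$ is a truth that she does not know. She has \emph{first-order ignorance} whether $\phi$, written $\nabla\phi$, when she knows neither $\phi$ nor $\neg\phi$. Rumsfeld ignorance $\bu\nabla\phi$ and second-order ignorance $\nabla\nabla\phi$ arise by combining the two.

Each operator has been studied separately under neighborhood semantics \cite{FvD,FanFamily,GV,FanNotes}, and the pair under relational semantics~\cite{Fan19}. A general theory of single `bundled' operators over relational models is given in~\cite{DY}. The work closest to ours is Fan~\cite{Fan23}, which interprets the pair on neighborhood frames. It considers the ten properties $\pr{n},\pr{r},\pr{i},\pr{s},\pr{c},\pr{d},\pr{t},\pr{b},\pr{4},\pr{5}$ recalled in Def.~\ref{def.prop}. Writing sets of properties as strings, its completeness theorems cover $\emptyset$, $\pr{c}$, $\pr{n}$, $\pr{s}$, $\pr{si}$ and $\pr{sin}$. None of these involves introspection, and closure under intersections occurs only together with monotonicity.

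We ask how far these theorems extend. The obstructions that we find are listed below.
\[
\begin{array}{clc}
\hline
\text{Row}&\text{Sets }\Gamma\text{ of properties}&\text{Number}\\
\hline
1&\pr{i}\subseteq\Gamma\subseteq\pr{inrb45}&32\\
2&\pr{s4}\subseteq\Gamma\subseteq\pr{sn45}&4\\
3&\pr{s5}\subseteq\Gamma\subseteq\pr{sn5}&2\\
4&\pr{rd}\subseteq\Gamma\subseteq\pr{rdn45}\ \text{ or }\ \pr{rd}\subseteq\Gamma\subseteq\pr{rdnb}&10\\
5&\pr{r}\subseteq\Gamma\subseteq\pr{r45}\ \text{ or }\ \Gamma=\pr{rb}&5\\
\hline
\end{array}
\]
Call these $53$ sets \emph{negative}. Call the six sets $\pr{idb}$, $\pr{id5}$, $\pr{id45}$, $\pr{ridb}$, $\pr{rid5}$, $\pr{rid45}$ \emph{exceptional}, and the other $965$ sets \emph{positive}. (Different sets may define the same class.) Let $\E$ be Fan's minimal system, recalled in Sec.~\ref{sec.ax}.

\begin{theorem}\label{thm.main}
Let $\Gamma$ be a non-exceptional set of the ten properties.
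\begin{enumerate}
\item If $\Gamma$ is positive, then an explicit extension of $\E$ by finitely many schemas is sound and strongly complete for the frames with the properties in $\Gamma$.
\item If $\Gamma$ is negative, then no extension of $\E$ by finitely many schemas is sound and even weakly complete for these frames.
\end{enumerate}
\end{theorem}

We do not settle the exceptional sets. The proof starts from the observation that the two forms of ignorance define a lower and an upper bound for $\Box$, and cannot tell apart the operators between these bounds. Completeness then amounts to finding, between the bounds, an operator with the required properties. Where $\Box$ itself is definable, this is a problem of ordinary modal logic, and its easier cases are handled by familiar canonical models \cite{Chellas,Hansen}; see also \cite{Surendonk} for non-iterative axioms and \cite{Kopnev} for axiom 4.

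Sec.~\ref{sec.syn} fixes the setting. Sec.~\ref{sec.exp} introduces the two bounds and settles the comparison with the standard modal language. The two parts of Thm.~\ref{thm.main} are proved in Sec.~\ref{sec.ax} and Sec.~\ref{sec.nfa}, and Sec.~\ref{sec.con} discusses what is left.

\section{Syntax and Neighborhood Semantics}\label{sec.syn}

We work with one agent and a countably infinite set of variables. The language $\Lang$ is given by $\phi::=p\mid\neg\phi\mid\phi\land\phi\mid\nabla\phi\mid\bu\phi$, and $\mathcal{L}(\Box)$ is the standard modal language. We abbreviate $\neg\nabla\phi$ by $\Delta\phi$ and $\neg\bu\phi$ by $\ci\phi$. The formula $\top$ is a fixed propositional tautology.

\begin{definition}[Semantics]
A \emph{frame} is a pair $\F=\langle S,N\rangle$ with $S\neq\emptyset$ and $N:S\to\Pow(\Pow(S))$. For $X\subseteq S$, put $\co X=S\setminus X$ and
\[
\Box X=\{x\mid X\in N(x)\},\qquad \nabla X=\co\Box X\cap\co\Box\co X,\qquad \bu X=X\setminus\Box X.
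\]
A \emph{model} is a frame with a valuation. Truth sets are computed by these operations.
\end{definition}

We specify frames by $N$ or by $\Box$, whichever is more convenient. The \emph{core} of $x$ is $\bigcap N(x)$, where $\bigcap\emptyset=S$. The following are the properties of \cite{FvD,Fan23}, written in terms of $\Box$.

\begin{definition}[Neighborhood properties]\label{def.prop}
For all $x\in S$ and $X,Y\subseteq S$:
\[
\begin{array}{ll@{\qquad}ll}
\pr{n}:&\Box S=S&\pr{d}:&\Box X\cap\Box\co X=\emptyset\\
\pr{r}:&\bigcap N(x)\in N(x)&\pr{t}:&\Box X\subseteq X\\
\pr{i}:&\Box X\cap\Box Y\subseteq\Box(X\cap Y)&\pr{b}:&\co X\subseteq\Box\co\Box X\\
\pr{s}:&\Box(X\cap Y)\subseteq\Box X&\pr{4}:&\Box X\subseteq\Box\Box X\\
\pr{c}:&\Box X\subseteq\Box\co X&\pr{5}:&\co\Box X\subseteq\Box\co\Box X
\end{array}
\]
A \emph{$\Gamma$-frame} has all the properties in $\Gamma$. We write $\Log(\Gamma)$ for the set of $\Lang$-formulas valid on all $\Gamma$-frames.
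\end{definition}

\begin{lemma}\label{lem.core}
Let $y$ be in the core of $x$. Then $\pr{4}$ implies $N(x)\subseteq N(y)$, $\pr{5}$ implies $N(y)\subseteq N(x)$, and $\pr{b}$ implies that $x$ is in the core of $y$.
\end{lemma}

\begin{proof}
The state $y$ belongs to $\Box X$ if $X\in N(x)$, to $\co\Box X$ if $X\notin N(x)$, and to $\co\Box X$ if $x\notin X$, respectively.
\end{proof}

\begin{lemma}\label{lem.imp}
The following implications hold on all frames.
\begin{enumerate}
\item $\pr{t}\Rightarrow\pr{d}$,\quad $\pr{t5}\Rightarrow\pr{b}$,\quad $\pr{sc}\Rightarrow\pr{i}$,\quad $\pr{sr}\Rightarrow\pr{in}$,\quad $\pr{sb}\Rightarrow\pr{r}$.
\item Each of $\pr{s5}$, $\pr{cr}$, $\pr{ci5}$, $\pr{tb}$, $\pr{b4}$, $\pr{db5}$, $\pr{cb}$ implies $\pr{n}$.
\item Each of $\pr{db4}$, $\pr{rdb5}$ implies $\pr{t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Only the last implication needs an argument. By $\pr{b}$, the set $C=\co\Box\co\{x\}$ is in $N(x)$. If $Y\in N(x)$ and $y\notin Y$, then $y\in\Box\co\Box Y\subseteq\Box\co\{x\}$. So $C\subseteq Y$.

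(2) Both $\pr{5}$ and $\pr{r}$ make every $N(x)$ nonempty, which gives the first three cases. Under $\pr{b}$ we have $\Box Z=S$ for $Z=\co\Box\emptyset$. Now $\pr{t}$ gives $Z=S$; $\pr{4}$ gives $S\subseteq\Box\Box Z=\Box S$; and $\pr{d}$ gives $\Box\co Z=\emptyset$, to which we apply $\pr{5}$. Under $\pr{cb}$, both $X$ and $\co X$ lie in $\Box\Box X$, for every $X$. Hence $\Box S=\Box\Box\Box X=S$.

(3) Under $\pr{b4}$, a state in $\Box X\setminus X$ has both $\Box X$ and $\co\Box X$ as neighborhoods. Under $\pr{rdb5}$ we have $\pr{n}$, so $\emptyset\notin N(x)$ and the core of $x$ has an element $y$. By Lemma~\ref{lem.core}, $x$ is in the core of $y$ and $N(x)=N(y)$.
\end{proof}

Call $\Gamma$ \emph{closed} if it is closed under the implications of Lemma~\ref{lem.imp}. The closure of a positive set is positive. Indeed, the only premises contained in a negative or exceptional set are $\pr{b4}$ in Row 1 and $\pr{s5}$ in Rows 2 and 3. They yield only $\pr{n}$, and these rows are closed under deleting $\pr{n}$. So it suffices to prove Thm.~\ref{thm.main}(1) for closed sets.

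\section{Expressivity}\label{sec.exp}

We use three abbreviations, for formulas as well as for operations on sets:
\[
K\phi=\phi\land\ci\phi,\qquad \lb\phi=K\phi\lor(\bu\neg\phi\land\Delta\phi),\qquad \ub\phi=\ci\phi\land\Delta\phi.
\]
The formula $\ub\phi$ is the one used in the canonical model of~\cite{Fan23}. The formula $\lb\phi$ resembles the definition of $\Box$ from unknown truth and false belief in~\cite{FanNotes}. Distinguishing the cases $x\in X$ and $x\notin X$, we obtain on every frame
\[
KX=X\cap\Box X,\qquad \lb X=\Box X\setminus K\co X,\qquad \ub X=\Box X\cup K\co X.
\]
In particular $\lb X\subseteq\Box X\subseteq\ub X$. Say that $X$ is \emph{hidden at} $x$ if $x\notin X$ and $\co X\in N(x)$.

\begin{lemma}\label{lem.hidden}
The operations $\nabla$ and $\bu$ do not change if, at any states $x$, sets hidden at $x$ are added to or deleted from $N(x)$.
\end{lemma}

\begin{proof}
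At $x$, the operation $\bu$ depends only on the neighborhoods containing $x$. If $X$ is hidden at $x$, then $x\notin\nabla X=\nabla\co X$ both before and after the change.
\end{proof}

Fan~\cite{Fan23} compares $\Lang$ with $\mathcal{L}(\Box)$ for each single property other than $\pr{d}$, and conjectures that $\Lang$ is less expressive over $\pr{d}$-models. The conjecture fails.

\begin{theorem}\label{thm.exp}
Let $\Gamma$ be any set of the ten properties. Then $\Lang$ and $\mathcal{L}(\Box)$ are equally expressive over the models on $\Gamma$-frames iff $\Gamma$ contains $\pr{c}$, $\pr{d}$ or $\pr{t}$.
\end{theorem}

\begin{proof}
Under $\pr{c}$ we have $\Box=\ub$. Under $\pr{d}$, and hence under $\pr{t}$, we have $\Box=\lb$. For the converse, take the two frames on $\{x\}$ with $N(x)=\{\{x\}\}$ and $N(x)=\{\emptyset,\{x\}\}$. Both have the other seven properties. They are distinguished by $\Box\bot$, but by Lemma~\ref{lem.hidden} they agree on $\Lang$ under any common valuation.
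\end{proof}

Let $\F^-$ be obtained from $\F$ by deleting all hidden neighborhoods. Its operator is $\lb$, and it validates the same $\Lang$-formulas as $\F$. On relational frames this just gives each dead end a loop, a familiar device for these operators (cf.~\cite{GV}).

\begin{proposition}\label{prop.minus}
Let $\Gamma$ be closed, with $\pr{s}\in\Gamma$ and $\pr{c},\pr{d}\notin\Gamma$. If $\pr{i}\in\Gamma$ or $\pr{4},\pr{5}\notin\Gamma$, then $\Log(\Gamma)=\Log(\Gamma\cup\{\pr{d}\})$.
\end{proposition}

\begin{proof}
Let $\F$ be a $\Gamma$-frame. We show that $\F^-$ is a $(\Gamma\cup\{\pr{d}\})$-frame. Clearly it has $\pr{d}$ and inherits $\pr{n}$. It has $\pr{s}$, because a subset of a set hidden at $x$ is hidden at $x$. If $\pr{i}\notin\Gamma$, then $\Gamma\subseteq\pr{sn}$ and we are done.

Let $\pr{i}\in\Gamma$. Then $N(x)$ changes only if it is $\Pow(S)$. In that case it becomes $\{X\mid x\in X\}$, and $\pr{r},\pr{i},\pr{b},\pr{4},\pr{5}$ hold at $x$. At the other states $\pr{r}$ and $\pr{i}$ are unaffected, $\pr{4}$ is inherited since $X\cap\Box X\subseteq\lb X$, and $\pr{b},\pr{5}$ are inherited since $\co\Box X\subseteq\co\lb X$.
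\end{proof}

\section{Axiomatizations}\label{sec.ax}

\subsection{Proof systems and soundness}

The system $\E$ of~\cite{Fan23} has as axioms the tautologies and
\[
\text{E1: }\nabla\phi\leftrightarrow\nabla\neg\phi,\qquad \text{E2: }\bu\phi\to\phi,\qquad \text{E3: }\nabla\phi\to\bu\phi\lor\bu\neg\phi.
\]
Its rules are modus ponens and replacement of provable equivalents under $\nabla$ and $\bu$. All our systems have just these rules. A logic is \emph{finitely axiomatizable} if it is obtained by adding finitely many schemas to $\E$.

\begin{definition}\label{def.sys}
For closed positive $\Gamma$, the system $\Lambda_\Gamma$ is as follows.

\smallskip\noindent
(a) \emph{$\Gamma$ contains $\pr{c}$ or $\pr{d}$.} Let $\bb$ be $\ub$ if $\pr{c}\in\Gamma$, and $\lb$ otherwise. Add to $\E$ the schema for each member of $\Gamma$ other than $\pr{r}$:
\[
\begin{array}{ll@{\quad}ll@{\quad}ll}
\pr{n}:&\bb\top&\pr{c}:&\bb\phi\to\bb\neg\phi&\pr{b}:&\neg\phi\to\bb\neg\bb\phi\\
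\pr{i}:&\bb\phi\land\bb\psi\to\bb(\phi\land\psi)&\pr{d}:&\bb\phi\to\neg\bb\neg\phi&\pr{4}:&\bb\phi\to\bb\bb\phi\\
\pr{s}:&\bb(\phi\land\psi)\to\bb\phi&\pr{t}:&\bb\phi\to\phi&\pr{5}:&\neg\bb\phi\to\bb\neg\bb\phi
\end{array}
\]
(b) \emph{$\pr{s}\in\Gamma$ and $\pr{c},\pr{d}\notin\Gamma$.} Use the system given by (a) for the closure of $\Gamma\cup\{\pr{d}\}$.

\smallskip\noindent
(c) \emph{$\pr{n}\subseteq\Gamma\subseteq\pr{nrb45}$.} Add only $\lb\top$ (equivalently, $\ci\top$) to $\E$.

\smallskip\noindent
(d) \emph{$\Gamma$ is one of $\emptyset,\pr{4},\pr{5},\pr{45},\pr{b},\pr{b5},\pr{rb5}$.} Let $\theta$ be $\nabla\top$ if $\Gamma=\pr{rb5}$, and $\bot$ otherwise. Add to $\E$:
\[
\begin{array}{lll}
\text{H4}&\lb\top\to\lb\lb\top&\text{if }\pr{4}\in\Gamma,\\
\text{H5}&\neg\lb\neg(\theta\land\phi)\to\lb\neg\lb\neg(\theta\land\phi)&\text{if }\pr{5}\in\Gamma,\\
\text{HT}&\theta\land\lb\phi\to\phi&\text{if }\pr{r}\in\Gamma,\\
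\text{HK}&\lb(\theta\land\phi)\to\ub K(\theta\land\phi)&\text{if }\pr{r}\in\Gamma.
\end{array}
\]
\end{definition}

The cases are exhaustive. A closed positive set without $\pr{c},\pr{d},\pr{s}$ lacks $\pr{t}$, and it lacks $\pr{i}$ by Row 1. If it also lacks $\pr{n}$, then it does not include $\pr{b4}$, and Row 5 leaves the seven sets in (d). Note that the system in (c) is Fan's $\mathbf{EN}^{\nabla\bullet}$.

\begin{proposition}\label{prop.sound}
For closed positive $\Gamma$, the system $\Lambda_\Gamma$ is sound for the $\Gamma$-frames.
\end{proposition}

\begin{proof}
In (a) we have $\bb=\Box$. In (b), Prop.~\ref{prop.minus} applies by Rows 2 and 3. Case (c) is clear. So are H4, and H5 for $\theta=\bot$, because $\lb S=\Box S$ and $X\cap\Box X\subseteq\lb X$.

Now take an $\pr{rb5}$-frame, and let $\Theta=\nabla S$. A state in $\Theta$ has a nonempty core. As in Lemma~\ref{lem.imp}(3), it therefore belongs to all its neighborhoods, which gives HT. Let $X\subseteq\Theta$. No state of $X$ has the neighborhood $\co X$, so $\lb\co X=\Box\co X$, and H5 follows from $\pr{5}$. Moreover $\Box\co\Box X=\co KX$: the inclusion $\supseteq$ is $\pr{b}$ together with $\pr{5}$, and $\subseteq$ holds because a state of $KX$ lies in $\Theta$ but not in $\co\Box X$. By $\pr{b}$, we get $\Box X\subseteq\Box\co\Box\co\Box X=\Box KX$, which gives HK.
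\end{proof}

\subsection{Canonical frames}

Let $\Lambda$ be a consistent extension of $\E$ by schemas, and let $\Omega$ be the set of its maximal consistent sets. The sets $|\phi|=\{u\in\Omega\mid\phi\in u\}$ form a Boolean algebra $\A$. They are the clopen sets of a compact topology on $\Omega$. The letters $P,Q$ range over $\A$. By the replacement rules, $\nabla,\bu,K,\lb,\ub$ act on $\A$; in the completeness proofs these symbols denote the operations on $\A$.

By E1--E3, the formula $\phi$ provably implies each of
\begin{equation}\label{eq.cases}
\lb\phi\leftrightarrow\ci\phi,\quad \ub\phi\leftrightarrow\ci\phi,\quad \lb\neg\phi\leftrightarrow\bu\phi\land\Delta\phi,\quad \ub\neg\phi\leftrightarrow\Delta\phi,\quad \ci\phi\to\Delta\phi.
\end{equation}
Hence $KP=P\cap\lb P=P\cap\ub P$, $\ \ub P=\lb P\cup K\co P$, and $\lb P\cap\lb\co P=\emptyset$.

\begin{definition}
Given a surjection $\ell:S\to\Omega$, identify each $P\in\A$ with $\ell^{-1}[P]$, and call such sets \emph{definable}. A frame on $S$ is \emph{canonical} for $\Lambda$ if $\lb P\subseteq\Box P\subseteq\ub P$ for all $P\in\A$.
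\end{definition}

When the states are tuples, $\ell$ is the first projection unless stated otherwise.

\begin{lemma}\label{lem.truth}
On a canonical frame with $V(p)=|p|$, the truth set of every $\phi$ is $|\phi|$. Hence, if $\Lambda$ has a canonical $\Gamma$-frame, it is strongly complete for the $\Gamma$-frames.
\end{lemma}

\begin{proof}
It suffices to show $\bu P=P\setminus\Box P$ and $\nabla P=\co\Box P\cap\co\Box\co P$. Let $x\in P$. By~\eqref{eq.cases}, $x\in\Box P$ iff $x\notin\bu P$, and in that case $x\notin\nabla P$. If $x\in\bu P$, then~\eqref{eq.cases} gives $x\in\Box\co P$ iff $x\notin\nabla P$. So both equations hold at $x$. For $x\notin P$, the first holds by E2, and the second by E1 and the argument for $\co P$.
\end{proof}

\subsection{Completeness when $\Box$ is definable}

In this subsection $\Gamma$ is closed and positive, $\Gamma$ contains $\pr{c}$ or $\pr{d}$, and $\Lambda=\Lambda_\Gamma$ is consistent. The operation $\bb$ on $\A$ satisfies all conditions in $\Gamma\setminus\{\pr{r}\}$. We look for a $\Gamma$-frame whose operator extends $\bb$; any such frame is canonical. Put
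\[
N_0(u)=\{P\mid u\in\bb P\},\qquad R(u)=\textstyle\bigcap N_0(u)\subseteq\Omega.
\]
Lemma~\ref{lem.core} holds for $N_0$, with the same proof. We first collect the cases in which standard constructions, or slight variants, suffice (cf.~\cite{Chellas}).

\begin{lemma}\label{lem.easy}
There is a canonical $\Gamma$-frame, provided that $\Gamma$ is neither $\pr{snd5}$ nor $\pr{snd45}$, and that $\Gamma$ contains $\pr{s}$ or $\pr{c}$ if it contains $\pr{r}$.
\end{lemma}

\begin{proof}
Take $S=\Omega$. If $\pr{sin}\subseteq\Gamma$, let $N(u)=\{X\mid R(u)\subseteq X\}$. This extends $\bb$ by compactness, and has $\pr{r}$. Under $\pr{c},\pr{d},\pr{t},\pr{b},\pr{4},\pr{5}$, the relation $R$ is respectively empty, serial, reflexive, symmetric, transitive, Euclidean.

Suppose that $\pr{s}\in\Gamma$ but $\pr{sin}\not\subseteq\Gamma$. By closure, $\pr{r},\pr{b}\notin\Gamma$. Also $\pr{5}\notin\Gamma$, since otherwise $\pr{n}\in\Gamma$ and $\pr{i},\pr{c},\pr{t}\notin\Gamma$, so that $\Gamma$ is one of the two excluded sets. Put $\Box X=\bigcup\{\bb P\mid P\subseteq X\}$. This operator inherits each of $\pr{n},\pr{i},\pr{s},\pr{c},\pr{d},\pr{t},\pr{4}$.

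Finally, let $\pr{s}\notin\Gamma$. We must define $\Box X$ for $X\notin\A$. If $\pr{n}\in\Gamma$ or $\pr{b},\pr{5}\notin\Gamma$, put $\Box X=\emptyset$. This covers the case $\pr{r}\in\Gamma$, for then $\pr{cn}\subseteq\Gamma$ and $\Box\emptyset=S$. Otherwise $\pr{n}\notin\Gamma$ and $\Gamma$ contains $\pr{b}$ or $\pr{5}$. As the schemas for $\pr{cd5}$ are inconsistent and $\Gamma$ is closed and not exceptional, $\Gamma$ is one of $\pr{c5}$, $\pr{c45}$, $\pr{db}$, $\pr{d5}$, $\pr{d45}$. Put $\Box X=\bb\Omega$ in the first two cases and $\Box X=X$ in the other three.
\end{proof}

For the two excluded monotone sets we add new states. We use the completion of an orthocomplemented poset by cuts (see~\cite{MacLaren}) and maximal linked systems (see~\cite{Verbeek}).

\begin{lemma}\label{lem.md5}
If $\Gamma$ is $\pr{snd5}$ or $\pr{snd45}$, there is a canonical $\Gamma$-frame.
\end{lemma}

\begin{proof}
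Let $\CC$ consist of all $C\in\A$ with $C\subseteq\bb C$ and $\co C\subseteq\bb\co C$. By $\pr{n}$, we have $\emptyset,\Omega\in\CC$. By $\pr{d}$, we have $\bb C=C$ for $C\in\CC$. Put
\[
P^\uparrow=\bb\co\bb\co P,\qquad P^\downarrow=\co\big((\co P)^\uparrow\big)=\co\bb\co\bb P.
\]
By $\pr{5}$ and $\pr{s}$, both sets are in $\CC$. Both maps are monotone and fix $\CC$ pointwise. Moreover $P^\downarrow\subseteq\bb P$ and $(\bb P)^\uparrow=\bb(P^\downarrow)=P^\downarrow$.

\emph{The states.} For $I\subseteq\CC$, let $I^\perp$ be the set of members of $\CC$ disjoint from every member of $I$. The sets with $I=I^{\perp\perp}$ form a complete lattice $\mathbb{L}$, in which meets are intersections. It contains $[C]=\{C'\in\CC\mid C'\subseteq C\}$ for each $C\in\CC$. Every $I\in\mathbb{L}$ is downward closed in $\CC$. It is also directed, since $C,C'\in I$ implies $(C\cup C')^\uparrow\in I$. Call $I,J$ \emph{orthogonal} if $I\subseteq J^\perp$. A subset of $\mathbb{L}$ is \emph{linked} if no two of its members, equal or not, are orthogonal. A maximal linked set is upward closed and contains exactly one of $I,I^\perp$ for each $I$.

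Let $S$ consist of the pairs $(u,U)$ such that $u\in\Omega$ and $U$ is a maximal linked set containing $[C]$ whenever $u\in C\in\CC$. By Zorn's lemma every $u$ occurs. Put $B_I=\{(u,U)\mid I\in U\}$. Then $B_I$ is monotone in $I$, $B_{I^\perp}=\co B_I$, and $B_{[C]}=C$.

If $u\notin\bigcup I$, then $\{[C]\mid u\in C\}\cup\{I^\perp\}$ is linked, so some $(u,U)$ lies outside $B_I$. If also $u\notin\bigcup J$, and $I^\perp,J^\perp$ are not orthogonal, then likewise some $(u,U)$ lies outside $B_I\cup B_J$.

\emph{Stable pairs.} For $X\subseteq S$ and $I\in\mathbb{L}$, call $(X,I)$ \emph{stable} if $(\bb P\cup C)^\uparrow\in I$ for all $P\subseteq X$ and $C\in I$. Put
\[
G(X,I)=B_I\cup\textstyle\bigcup\{\bb P\mid P\subseteq X\}.
\]
For stable pairs we claim:
\begin{itemize}
\item[(A)] if $\co G(X,I)\subseteq Q$, then $I^\perp\subseteq[Q^\downarrow]$;
\item[(B)] if $G(X,I)\cup G(Y,J)=S$, then $I^\perp$ and $J^\perp$ are orthogonal.
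\end{itemize}
For (A), the previous paragraph shows that $\co Q$ is covered by the sets $\bb P$ with $P\subseteq X$ and the members of $I$. By compactness and directedness, $\co Q\subseteq\bb P\cup C$ for some $P\subseteq X$ and $C\in I$. So $(\co Q)^\uparrow\in I$, which gives (A). If (B) failed, the same argument would give $\Omega=Q\cup Q'$ with definable $Q\subseteq G(X,I)$ and $Q'\subseteq G(Y,J)$. By (A), $I^\perp\subseteq[(\co Q)^\downarrow]$ and $J^\perp\subseteq[(\co Q')^\downarrow]$. These are orthogonal by $\pr{s}$ and $\pr{d}$, a contradiction.

\emph{The operator.} For $Y\subseteq S$, let $I_0(Y)$ be the join of all $I^\perp$ such that $\co G(X,I)\subseteq Y$ for some stable $(X,I)$. Let $I(Y)$ be the least $I\supseteq I_0(Y)$ in $\mathbb{L}$ for which $(Y,I)$ is stable. Define $\Box Y=G(Y,I(Y))$. This operator is monotone.

If $Y\subseteq Q$, then $(Y,[Q^\downarrow])$ is stable, since $\bb P\cup C\subseteq\bb Q$ for $P\subseteq Y$ and $C\subseteq Q^\downarrow$. With (A), this gives
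\begin{itemize}
\item[(C)] if $Y\subseteq Q$, then $I(Y)\subseteq[Q^\downarrow]$.
\end{itemize}
In particular $\Box Q=\bb Q$. So the frame is canonical and has $\pr{n}$.

For $\pr{5}$, the definition gives $I(Y)^\perp\subseteq I_0(\co\Box Y)$. Hence $\co\Box Y\subseteq B_{I(Y)^\perp}\subseteq\Box\co\Box Y$.

Suppose $\pr{4}\in\Gamma$, and write $I=I(Y)$. Then $\bb P\in\CC$, so $\bb P\in I$ for $P\subseteq Y$, and $\Box Y=B_I$. The pair $(\emptyset,I^\perp)$ is stable and $\co G(\emptyset,I^\perp)=B_I$. Thus $I\subseteq I_0(B_I)$ and $B_I\subseteq\Box B_I$, as required.

For $\pr{d}$, we first show that $(Y,J^\perp)$ is stable whenever $J\subseteq I(\co Y)$. Let $P\subseteq Y$, $C\in J^\perp$ and $C'\in J$. By (C), $C'\subseteq\bb\co P$. So $\bb P\cup C\subseteq\co C'$, and therefore $(\bb P\cup C)^\uparrow\subseteq\co C'$, as claimed. Now $I_0(Y)$ and $I_0(\co Y)$ are orthogonal by (B). Taking $J=I_0(\co Y)$, we see that $I(Y)$ and $I_0(\co Y)$ are orthogonal. Exchanging $Y$ and $\co Y$ and taking $J=I(Y)$, we see that $I(Y)$ and $I(\co Y)$ are orthogonal. Hence $B_{I(Y)}\cap B_{I(\co Y)}=\emptyset$. Finally, if $P\subseteq Y$, then $\Box\co Y\subseteq\bb\co P$ is disjoint from $\bb P$; symmetrically for $P\subseteq\co Y$. So $\Box Y\cap\Box\co Y=\emptyset$.
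\end{proof}

It remains to supply cores in the absence of $\pr{s}$ and $\pr{c}$.

\begin{lemma}\label{lem.r}
If $\pr{r}\in\Gamma$ and $\pr{s},\pr{c}\notin\Gamma$, there is a canonical $\Gamma$-frame.
\end{lemma}

\begin{proof}
By closure and Row 4, $\Gamma$ contains $\pr{t}$ or $\pr{i}$. So $R(u)\neq\emptyset$ whenever $\emptyset\notin N_0(u)$, using compactness in the second case. Let $f(u)=u$ if $\pr{t}\in\Gamma$ or $\emptyset\in N_0(u)$. Otherwise choose $f(u)\in R(u)$.

\emph{Case 1: $\pr{b},\pr{5}\notin\Gamma$.} Let $S=\Omega\times\{0,1,2\}\times\omega$ and $\ell(u,e,j)=f^j(u)$. The \emph{block} of $x=(u,e,j)$ is $\{(u,e,k)\mid k\in\omega\}$. Define $C(x)$ by the first clause that applies: $C(x)=\emptyset$ if $\emptyset\in N_0(\ell x)$; $C(x)=\{x\}$ if $\pr{t}\in\Gamma$; $C(x)=\{(u,e,k)\mid k>j\}$ if $\pr{4}\in\Gamma$; and $C(x)=\{(u,e,j+1)\}$ otherwise. Every member of $N_0(\ell x)$ includes $C(x)$; for the third clause use Lemma~\ref{lem.core}.

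Let $N(x)$ consist of $N_0(\ell x)$ and all sets between $C(x)$ and the block of $x$. A nonempty definable set meets at least three blocks, so $\Box$ extends $\bb$. The core of $x$ is $C(x)\in N(x)$, and $\pr{n},\pr{i},\pr{d},\pr{t}$ are inherited. Suppose that $\pr{4}\in\Gamma$ and $X\in N(x)$ is not definable. Then $\Box X$ lies in the block of $x$. It includes $C(x)$, because $C(y)\subseteq C(x)$ for $y\in C(x)$. So $\Box X\in N(x)$.

\emph{Case 2: $\pr{b}\in\Gamma$ or $\pr{5}\in\Gamma$.} Then $\pr{n}\in\Gamma$, since $\Gamma$ is closed and not exceptional. Thus $f(u)\in R(u)$ for all $u$. Let $W=\Omega\times\{0,1\}$, with $\ell(u,0)=u$ and $\ell(u,1)=f(u)$. Define $\pi:W\to W$ by the first clause that applies: $\pi$ is the identity if $\pr{t}\in\Gamma$; $\pi(u,e)=(u,1-e)$ if $\pr{b}\in\Gamma$; and $\pi(u,e)=(u,1)$ otherwise. By Lemma~\ref{lem.core}, $\ell\pi w\in R(\ell w)$ for all $w$. By closure, $\pi\pi$ is the identity if $\pr{b}\in\Gamma$, and $\pi\pi=\pi$ if $\pr{4}\in\Gamma$ or $\pr{5}\in\Gamma$.

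Let $S=W\times\omega$ and $\ell(w,j)=\ell w$. Call $X$ \emph{tame} if it differs in finitely many states from a definable set, which is then unique and is denoted $X^*$. If $X$ is not tame, put $\Box X=\emptyset$. If $X$ is tame, put $(w,j)\in\Box X$ iff $(\pi w,j)\in X$ and at least one of the following holds:
\[
(\alpha)\quad X^*\in N_0(\ell w);\qquad\qquad (\beta)\quad (\pi w,k)\notin X\text{ for some }k\geq j-1.
\]
This operator extends $\bb$. Whether $(w,j)\in\Box X$ depends only on $X^*$ and on the states $(\pi w,k)$ with $k\geq j-1$. As $\pi$ is at most two-to-one, each state is relevant to only finitely many $(w,j)$. So, for tame $X$, the set $\Box X$ is tame and $(\Box X)^*=\bb X^*$.

The singleton $\{(\pi w,j)\}$ is the least neighborhood of $(w,j)$. This gives $\pr{r}$ and $\pr{d}$, and $\pr{t}$ when required. Property $\pr{i}$ is inherited, because $(\beta)$ passes to subsets. For sets that are not tame, $\pr{b},\pr{4},\pr{5}$ hold by $\pr{n}$. So let $X$ be tame, $x=(w,j)$ and $v=\pi w$.

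Suppose $\pr{4}\in\Gamma$ and $x\in\Box X$. Since $\pi v=v$ and $N_0(\ell w)\subseteq N_0(\ell v)$, we have $(v,j)\in\Box X$. If $(\alpha)$ holds at $x$ for $X$, it holds for $\Box X$. The same is true of $(\beta)$, since $(v,k)\notin X$ implies $(v,k)\notin\Box X$. So $x\in\Box\Box X$.

Suppose that $\pr{b}\in\Gamma$ and $x\notin X$, or that $\pr{5}\in\Gamma$ and $x\notin\Box X$. We show $x\in\Box\co\Box X$. We have $(v,j)\notin\Box X$: in the first case because $\pi v=w$, and in the second because $\pi v=v$ and $N_0(\ell v)\subseteq N_0(\ell w)$. Assume that $(\alpha)$ fails at $x$ for $\co\Box X$. Then $\ell w\in X^*$ in the first case, and $X^*\in N_0(\ell w)$ in the second. In both cases it follows that $\{\pi v\}\times\omega\subseteq X^*$ and $(\pi v,j)\notin X$. So there is a largest $m\geq j$ with $(\pi v,m)\notin X$. By $(\beta)$, we get $(v,m+1)\in\Box X$. Hence $(\beta)$ holds at $x$ for $\co\Box X$.
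\end{proof}

\subsection{Completeness when $\Box$ is not definable}

Case (b) of Def.~\ref{def.sys} reduces to case (a). So let $\Lambda=\Lambda_\Gamma$ be as in (c) or (d). In (c) put $\theta=\bot$. Write $\Theta=|\theta|$. We may always use HT and HK, since for $\theta=\bot$ they are theorems of $\E$.

Let $\tau$ be the theory of a model on $\{x\}$ with $N(x)=\{\{x\}\}$. This frame has every property but $\pr{c}$, so $\tau\in\Omega$. Also $\tau\notin\Theta$, and $\tau\in\lb P$ iff $\tau\in KP$ iff $\tau\in P$.

The next lemma provides enough room between the two bounds to make most sets $\Box P$ undefinable.

\begin{lemma}\label{lem.room}
If $P\not\subseteq\Theta$, then $KP\not\subseteq\Theta$.
\end{lemma}

\begin{proof}
For $P=\Omega$ use $\tau$. Otherwise choose $u\in P\setminus\Theta$, and a formula $\psi$ of least modal depth with $|\psi|=P$. Let
\[
\NN_0=\{Q\mid u\in\lb Q\},\qquad \NN=(\NN_0\cup\{P\})\setminus\{\co P\}.
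\]
Define a set $v$ of formulas recursively. It contains the same variables as $u$ and respects the Boolean connectives; $\bu\chi\in v$ iff $\chi\in v$ and $|\chi|\notin\NN$; and $\nabla\chi\in v$ iff $|\chi|,\co|\chi|\notin\NN$. Then $v$ contains E1--E3. As $\NN$ has no complementary pair, $\lb\chi\in v$ iff $|\chi|\in\NN$.

By~\eqref{eq.cases}, the same recursion with $\NN_0$ yields $u$. So $u$ and $v$ agree on every formula that has no subformula $\nabla\chi$ or $\bu\chi$ with $|\chi|\in\{P,\co P\}$. They therefore agree on $\psi$, by minimality, and on $\lb\top$ and $\theta$, since $P\neq\emptyset,\Omega$.

We check that $v$ contains the remaining axioms. For $\lb\top$ and HT this is now immediate. Every member of $\NN_0$ containing $u$ stays in $\NN$, which gives H4. Let $Q=|\theta\land\phi|$, so that $u\notin Q$. For H5, suppose $\co Q\notin\NN$. Then $\co Q\notin\NN_0$, so $u\in\co\lb\co Q\in\NN_0$, and this set stays in $\NN$. For HK, suppose $Q\in\NN$. Then $Q\in\NN_0$, so $\NN_0$ contains $KQ$ or $\co KQ$, and hence so does $\NN$. Since $K(\theta\land\phi)\notin v$, this means $\ub K(\theta\land\phi)\in v$.

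By induction on derivations, $v$ contains every theorem. For the replacement rules, note that provably equivalent formulas define the same member of $\A$, and agree in $v$ by the induction hypothesis. Thus $v\in\Omega$, and $v\in KP\setminus\Theta$.
\end{proof}

\begin{lemma}\label{lem.undef}
In cases (c) and (d) there is a canonical $\Gamma$-frame.
\end{lemma}

\begin{proof}
Let $S=\Omega\times J$, where the infinite set $J$ contains distinct indices $\lambda_P,\mu_P$ for all $P\in\A$. Write $\tau_P=(\tau,\lambda_P)$. We divide $\A$ into four types and define subsets $G_P,H_P$ of $S$. A set multiplied by a single index is read as a subset of $\Omega$.
\begin{itemize}
\item[I.] If $\co P\subseteq\Theta$, let $G_P=\lb P$.
\item[II.] If $P,\co P\not\subseteq\Theta$, let
\[
G_P=\lb P\cup\big((K\co P\setminus\Theta)\times\{\lambda_P\}\big),\qquad
H_P=\co KP\cup\big((KP\setminus\Theta)\times\{\mu_P\}\big).
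\]
\item[III.] If $P\subseteq\Theta$ and $KP\neq P$, let $G_P=\lb P\cup\{\tau_P\}$ and $H_P=\co KP$.
\item[IV.] If $P\subseteq\Theta$ and $KP=P$, let $G_P=(P\cup(\ub P\setminus\Theta))\setminus\{\tau_P,\tau_\emptyset\}$ and $H_P=\co KP$.
\end{itemize}
Always $\lb P\subseteq G_P\subseteq\ub P$; for type IV this uses HT. In particular $P\cap G_P=KP$. By Lemma~\ref{lem.room}, each $G_P$ of types II--IV and each $H_P$ of type II differs from a definable set on a finite nonempty set of indices. These index sets are pairwise distinct. So the sets in question are undefinable and pairwise distinct.

\emph{Case (c).} Put $\Box\emptyset=S$, $\Box P=G_P$ for $P\neq\emptyset$, and $\Box X=S$ for undefinable $X$. The frame is canonical, since $\ub\emptyset=S$. Every $\Box X$ is $S$ or undefinable, so $\Box\Box X=\Box\co\Box X=S$. Thus all of $\pr{nrb45}$ hold.

\emph{Case (d) with $\pr{b}\notin\Gamma$.} Put $\Box P=G_P$, and $\Box X=X$ for undefinable $X$. If $X\neq S$, then $\Box X$ is undefinable, so $\pr{4}$ and $\pr{5}$ hold for $X$. For $X=S$ use H4 and H5, when present.

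\emph{Case (d) with $\pr{b}\in\Gamma$.} Put
\[
\Box P=G_P,\qquad \Box\co G_P=H_P\ \text{ (types II--IV)},\qquad \Box\co H_P=G_P\ \text{ (type II)},
\]
and $\Box X=X$ for all other $X$. For types II--IV we have $KP\subseteq G_P$ and $\co KP\subseteq H_P$, so $G_P\cup H_P=S$. Hence $X\subseteq\Box X$ for every undefinable $X$. Properties $\pr{b}$ and $\pr{5}$ together say
\begin{equation}\label{eq.b5}
\co X\cup\co\Box X\subseteq\Box\co\Box X.
\end{equation}
Let $X=P$ have type I. If $\pr{5}\in\Gamma$, then~\eqref{eq.b5} follows from HT and H5. If $\Gamma=\pr{b}$, then $P=S$, and $\pr{b}$ is trivial for $P$. We verify~\eqref{eq.b5} for all other $X$.
\begin{itemize}
\item For $X=P$ of types II--IV, it says $\co KP\subseteq H_P$.
\item For $X=\co G_P$ or $X=\co H_P$ of type II, it follows from $G_P\cup H_P=S$.
\item For $X=\co G_P$ of type III or IV, it says $G_P\subseteq G_{KP}$. This is trivial for type IV. For type III, HK gives $KP\subseteq\lb P\subseteq\ub KP$, so $KKP=KP$ and $KP$ has type IV. Now $\lb P\cap\Theta\subseteq KP$ by HT, $\lb P\setminus\Theta\subseteq\ub KP\setminus\Theta$, and $\tau\notin\lb P$. So $\lb P\subseteq G_{KP}$. Also $\tau_P\in G_{KP}$, since $P\neq KP,\emptyset$.
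\item For the remaining $X$, it says $\co X\subseteq\Box\co X$, and $\co X$ is undefinable.
\end{itemize}

Finally, let $\Gamma=\pr{rb5}$. Property $\pr{r}$ holds at all states in $\Box\emptyset$. Since $\ub\emptyset=\co\Theta$, any other state $x$ lies in $\Theta\cup\{\tau_\emptyset\}$. By HT and the definitions, such an $x$ is in $G_P$ iff it is in $KP$, and is in $H_P$ iff it is not in $KP$. So $x$ belongs to all its neighborhoods. As $\{x\}$ is undefinable, $\{x\}\in N(x)$, and $\pr{r}$ holds at $x$.
\end{proof}

\begin{theorem}\label{thm.pos}
For every closed positive $\Gamma$, the system $\Lambda_\Gamma$ is sound and strongly complete for the $\Gamma$-frames.
\end{theorem}

\begin{proof}
Soundness is Prop.~\ref{prop.sound}. For completeness we may assume that $\Lambda_\Gamma$ is consistent. Lemmas~\ref{lem.easy}--\ref{lem.r} give a canonical $\Gamma$-frame in case (a). They also do so in case (b), since every set containing $\pr{sd}$ is positive. Lemma~\ref{lem.undef} gives one in cases (c) and (d). Now apply Lemma~\ref{lem.truth}.
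\end{proof}

This proves Thm.~\ref{thm.main}(1). For example, $\E$ itself is complete for the $\pr{b}$-frames, and $\mathbf{EN}^{\nabla\bullet}$ for the $\pr{nrb45}$-frames.

\section{Non-finite Axiomatizability}\label{sec.nfa}

For all rows but Row 3 we use the standard method of bounding the number of variables (as in, e.g.,~\cite{MSS}). Say that $\F$ is \emph{$k$-locally a $\Gamma$-frame} if any $k$ sets of states lie in a Boolean subalgebra $\B$ of $\Pow(S)$ such that:
\begin{itemize}
\item $\B$ is closed under $\Box$;
\item for some $\Gamma$-frame $\F'$ and some surjection $g$ from its states onto $S$, the map $X\mapsto g^{-1}[X]$ commutes with $\nabla$ and $\bu$ on $\B$.
\end{itemize}
Unless stated otherwise, $g$ will be the identity.

\begin{lemma}\label{lem.local}
Let $\Gamma_0\subseteq\Gamma\subseteq\Gamma_1$. Suppose that for every $k$ some frame refutes a member of $\Log(\Gamma_0)$ and is $k$-locally a $\Gamma_1$-frame. Then $\Log(\Gamma)$ cannot be axiomatized over $\E$ by schemas with a bounded number of letters.
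\end{lemma}

\begin{proof}
By induction on formulas, $g^{-1}$ preserves truth sets when the variables take values in $\B$. So the $k$th frame validates every member of $\Log(\Gamma)\subseteq\Log(\Gamma_1)$ with at most $k$ variables. Validity on a frame is preserved by substitution and by the rules. But this frame refutes a member of $\Log(\Gamma_0)\subseteq\Log(\Gamma)$.
\end{proof}

\subsection{Closure under intersections}

\begin{proposition}\label{prop.i}
If $\Gamma$ is in Row 1, then $\Log(\Gamma)$ is not finitely axiomatizable.
\end{proposition}

\begin{proof}
Since $\lb X\subseteq\Box X\subseteq\ub X$, all $\pr{i}$-frames validate
\[
\iota_m:\quad \lb p_1\land\dots\land\lb p_m\to\ub(p_1\land\dots\land p_m).
\]
Let $m>2^{2^{k+1}}$ and $M=\{1,\dots,m\}$. The states are the subsets of $M$ and one further state $z$. For nonempty $I\subseteq M$, put $X_I=\{J\mid I\subseteq J\subseteq M\}$, and write $X_j$ for $X_{\{j\}}$. Let $\mathcal{U}$ consist of the proper subsets $U$ of $S\setminus\{M\}$ such that
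\[
z\notin U,\quad\text{or}\quad U=\{z\},\quad\text{or}\quad \{z,\{1\},\dots,\{m\}\}\subseteq U.
\]
This family is closed under intersections, and under intersecting with any $X_I$. It contains $\co X_I$ exactly when $2\leq|I|<m$. Put $N(z)=\mathcal{U}\cup\{S,X_1,\dots,X_m\}$, and $N(x)=\Pow(S)$ for $x\neq z$. Then $z\in\lb X_j$ for all $j$, but $z\notin\ub X_M$. So $\iota_m$ fails.

Let $\B$ be generated by $k$ given sets and $\{z\}$. It is closed under $\Box$, whose values are $S$ and $\co\{z\}$. As $|\B|<m$, some $X_j$ is not in $\B$. Replace $N(z)$ by
\[
N'(z)=\mathcal{U}\cup\{S\}\cup\{X_I\mid\emptyset\neq I\subseteq M\setminus\{j\}\}.
\]
This deletes $X_j$ and adds only hidden sets, so $\nabla$ and $\bu$ are unchanged on $\B$. The family $N'(z)$ is closed under intersections and contains $\emptyset$, $\{z\}$ and $S$. Hence the new frame is an $\pr{inrb45}$-frame, and Lemma~\ref{lem.local} applies.
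\end{proof}

\begin{remark}
All the schemas $\iota_m$ together do give a strongly complete system for the $\pr{i}$-frames. In Lemma~\ref{lem.truth}, take $S=\Omega$ and let $N(u)$ be the closure of $\{P\mid u\in\lb P\}$ under binary intersections.
\end{remark}

\subsection{Monotone frames with introspection}

\begin{proposition}
If $\Gamma$ is in Row 2, then $\Log(\Gamma)$ is not finitely axiomatizable.
\end{proposition}

\begin{proof}
On an $\pr{s4}$-frame we have $\Box X\subseteq\Box\Box X$ and $\Box X\subseteq\ub(X\cup X')$. So the following is valid:
\[
\lb p\to\ub\Big(\ub p\land\bigwedge_{j=1}^m\ub(p\lor q_j)\Big).
\]
Let $m>2^k$, $Y=\{y_1,\dots,y_m\}$, $D=\{a,a'\}$ and $S=Y\cup D\cup\{z\}$. Put
\begin{align*}
N(a)&=\{X\mid \{a,z\}\subseteq X,\text{ or }X\text{ meets both }D\text{ and }Y\},& N(a')&=\Pow(S),\\
N(z)&=N(a)\cup\{X\mid D\subseteq X\},
\end{align*}
and $N(y)=\{X\mid X\text{ meets }Y\setminus\{y\}\}$ for $y\in Y$. Take $V(p)=D$ and $V(q_j)=\{y_j\}$. Then $z\in\lb D$, whereas $a\notin\ub D$ and $y_j\notin\ub(D\cup\{y_j\})$. The conjunction under the outer $\ub$ has truth set $\{a',z\}$, which contains $z$ and is not in $N(z)$. So the formula fails at $z$.

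Let $\B$ be generated by $k$ given sets and $\{a\},\{a'\},\{z\}$. It is closed under $\Box$, because $Y\cap\Box X$ is $\emptyset$, $Y$ or $Y\setminus X$. Some atom of $\B$ contains two states $e,e'\in Y$. A member of $\B$ containing these states is a neighborhood of both, so neither state lies in $\nabla X$ or $\bu X$ for $X\in\B$. We may therefore replace $N(e)$ by $\Pow(S)$ and $N(e')$ by $\{X\mid e'\in X\}$ without changing $\nabla$ or $\bu$ on $\B$.

The new frame has $\pr{s}$ and $\pr{n}$, and $\pr{4},\pr{5}$ are immediate at $a',e,e'$. Every other state has the neighborhood $\{a',e\}$, which lies in each $\Box X$. This gives $\pr{4}$. For $\pr{5}$, if $X\notin N(y)$ with $y\in Y\setminus\{e,e'\}$, then $e'\notin X$, so $e'\in\co\Box X$ and $\co\Box X\in N(y)$. At $a$ and $z$ it suffices to show that $X\notin N(a)$ implies $\co\Box X\in N(a)$. If $X\notin N(z)$, then $\{a,z\}\subseteq\co\Box X$. If $X\in N(z)\setminus N(a)$, then $X\cap Y=\emptyset$, so $\{a,e'\}\subseteq\co\Box X$. Now apply Lemma~\ref{lem.local}.
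\end{proof}

For Row 3 the obstruction is modal depth rather than the number of variables.

\begin{proposition}
The system $\Lambda_{\pr{snd}}$ together with the schemas
\[
\varepsilon_m:\quad \neg\ub\phi\to K^m\neg\lb\phi\qquad(m\geq1)
\]
is sound and strongly complete for the $\pr{s5}$-frames, which are the $\pr{sn5}$-frames. This logic is not finitely axiomatizable.
\end{proposition}

\begin{proof}
The system $\Lambda_{\pr{snd}}$ is sound for $\pr{sn}$-frames by Prop.~\ref{prop.minus}. On $\pr{s5}$-frames we also have $\co\ub X\subseteq\co\Box X=K^m\co\Box X\subseteq K^m\co\lb X$.

For completeness take $S=\Omega$. The sets $D(P,m)=K^m\co\lb P$, for $m\geq0$, decrease as $P$ and $m$ increase. As with the upper canonical extension of a monotone operator (cf.~\cite{Hansen}), define $\Box$ first for open sets $O$ and then for all $X$:
\[
\co\Box O=\bigcap\{D(P,m)\mid P\subseteq O,\ m\geq0\},\qquad
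\Box X=\bigcap\{\Box O\mid X\subseteq O\text{ open}\}.
\]
This frame is monotone, and it is canonical by the schemas $\varepsilon_m$. Let $x\notin\Box X$. Then $x\in\co\Box O\subseteq\co\Box X$ for some open $O\supseteq X$. By compactness, any open $O'\supseteq\co\Box X$ includes some $Q=D(P,m)$ with $P\subseteq O$. Then $x\in D(P,m+1)=KQ\subseteq\lb Q\subseteq\Box O'$. This proves $\pr{5}$.

Since $\varepsilon_{m+1}$ implies $\varepsilon_m$, a finite axiomatization would be derivable in $\Lambda_{\pr{snd}}$ from a single $\varepsilon_m$. So it suffices to find an $\pr{snd}$-frame that validates $\varepsilon_m$ but not $\varepsilon_{m+1}$. Its states are $a,x_0,\dots,x_m,z$. The neighborhoods are the supersets of the following sets:
\[
\begin{array}{ll}
\text{at }a\text{ and }x_0:&\{a\};\\
\text{at }x_j\ (j\geq1):&\{a,x_{j-1}\},\ \{a,x_j\},\ \{x_{j-1},x_j\};\\
\text{at }z:&\{x_m,z\},\ \{a,x_m\},\ \{x_0,\dots,x_m\},\ \text{and }\{a,x_j,z\}\text{ for }j<m.
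\end{array}
\]
Every state has exactly one of $X,\co X$ as a neighborhood. Hence $\lb X=\Box X$ and $\co\ub X=X\setminus\Box X$. Let $y\in X\setminus\Box X$; then $y\neq a$.

Suppose $a\notin X$. If $y=x_j$, then $\{a,x_j\}\subseteq\co\Box X$. If $y=z$, then $x_m\notin X$, and so $\{a,x_m,z\}\subseteq\co\Box X$. These sets are fixed by $K$, so $y\in K^m\co\Box X$.

Suppose $a\in X$. Then $y=z$ and $X=\{a,z\}$, and indeed $z\notin\Box\{a,z\}$. For this $X$ and $0\leq j\leq m$, induction gives
\[
K^j\co\Box X=\{x_{j+1},\dots,x_m,z\}.
\]
Thus $K^m\co\Box X=\{z\}$ and $K^{m+1}\co\Box X=\emptyset$. So $\varepsilon_m$ is valid and $\varepsilon_{m+1}$ is not.
\end{proof}

\subsection{Frames containing their cores}

\begin{proposition}\label{prop.core}
If $\Gamma$ is in Row 4 or Row 5, then $\Log(\Gamma)$ is not finitely axiomatizable.
\end{proposition}

\begin{proof}
Let $\rho_m$ be $\lb p_1\land\dots\land\lb p_m\land\lb(q\land\neg(p_1\land\dots\land p_m))$. A state satisfying $\rho_m$ has an empty core. So $\rho_m\to\ub\bot$ is in $\Log(\pr{r})$, and $\rho_m\to\lb\bot$ is in $\Log(\pr{rd})$.

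\emph{Row 4.} Let $W$ have $2^{k+3}$ elements. Define $\F_1$ and $\F_2$ on $W$ by
\[
N_1(x)=\{W\}\cup\{W\setminus\{y\}\mid y\in W\},\qquad
N_2(x)=\{W\}\cup\{W\setminus\{x,y\}\mid y\neq x\}.
\]
Both frames have $\pr{d}$, all their cores are empty, and $\emptyset$ is never a neighborhood. So both refute some $\rho_m\to\lb\bot$. In both, $\Box X$ is always $\emptyset$, $W$ or $\co X$, so every Boolean subalgebra is closed under $\Box$. The frame $\F_2$ has $\pr{b}$, since there $\Box X\in\{\emptyset,\co X\}$ for $X\neq W$.

Let $\B$ be generated by $k$ sets, and let $L$ be the union of its atoms with at least three elements. Then $|W\setminus L|\leq2^{k+1}\leq|L|$. In either frame, every neighborhood belonging to $\B$ includes $L$.

For $\F_1$, fix $y\in L$ and put $N_1'(x)=(N_1(x)\cap\B)\cup\{\{y\}\}$. This function is constant and has the least neighborhood $\{y\}\notin\B$. So $\F_1'$ is an $\pr{rdn45}$-frame, and its operator agrees with that of $\F_1$ on $\B$.

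For $\F_2$, choose an involution $\pi$ of $W$ sending $W\setminus L$ into $L$. For $x\in L$ we have $N_2(x)\cap\B=\{W\}$. So $\pi x\in\bigcap(N_2(x)\cap\B)$ for every $x$. Let $\F_2'$ have the states $W\times\{0,1\}$, let $g$ be the projection, and put $\pi(x,e)=(\pi x,e)$. Define
\[
\Box' Y=\begin{cases}
g^{-1}[\Box X]&\text{if }Y=g^{-1}[X]\text{ with }X\in\B,\\
\emptyset&\text{if }Y=g^{-1}[X]\text{ with }X\notin\B,\\
\pi[Y]&\text{otherwise.}
\end{cases}
\]
The least neighborhood of a state $w$ is $\{\pi w\}$, which gives $\pr{r}$ and $\pr{d}$. Clearly $\pr{n}$ holds. Property $\pr{b}$ holds in the first clause as in $\F_2$, in the second by $\pr{n}$, and in the third because $\Box'\co\Box' Y=\co Y$. Lemma~\ref{lem.local} now gives Row 4.

\emph{Row 5.} Add a state $o$ to each of these four frames, with $g(o)=o$. The old states keep exactly their old neighborhoods. In $\F_1$ and $\F_1'$, the neighborhoods of $o$ are all sets that are not neighborhoods of the old states. In $\F_2$ and $\F_2'$, all sets are neighborhoods of $o$.

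An old state now has neither $\emptyset$ nor the whole domain as a neighborhood. So the extensions of $\F_1$ and $\F_2$ refute some $\rho_m\to\ub\bot$. Given $k$ sets, let $\B$ be generated by their traces on $W$. The algebra $\{X\mid X\cap W\in\B\}$ is closed under $\Box$, and on it $g^{-1}$ still commutes with $\Box$.

Both primed extensions have $\pr{r}$, since $\emptyset$ is a neighborhood of $o$. In the extension of $\F_1'$, every $\Box X$ is $W$ or $\{o\}$. Each of these two sets is a neighborhood of its members, so $\pr{4}$ and $\pr{5}$ hold. In the extension of $\F_2'$, the set $\co\Box X$ is as before if $o\notin X$, and is the old domain if $o\in X$. So $\pr{b}$ holds. Lemma~\ref{lem.local} gives Row 5.
\end{proof}

Props.~\ref{prop.i}--\ref{prop.core} prove Thm.~\ref{thm.main}(2).

\section{Conclusion and Future work}\label{sec.con}

We have extended the six completeness theorems of~\cite{Fan23} to $965$ sets of neighborhood properties, and shown that $53$ further sets admit no finite axiomatization. We have also shown that the two forms of ignorance define $\Box$ exactly when one of $\pr{c}$, $\pr{d}$, $\pr{t}$ is assumed.

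The sets $\pr{idb}$, $\pr{id5}$ and $\pr{id45}$, with or without $\pr{r}$, remain open. By Thm.~\ref{thm.exp}, $\Box$ is definable there, so the difficulty already arises in $\mathcal{L}(\Box)$. Without $\pr{n}$, the properties $\pr{b}$ and $\pr{5}$ force undefinable sets to be neighborhoods, and we have not found a way to choose these while keeping both $\pr{i}$ and $\pr{d}$. It would also be good to have simple infinite axiomatizations for all negative sets, like those given above for $\pr{i}$ and $\pr{s5}$.

\end{document}
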